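# Accelerated Center-of-Gravity Methods for Convex and Nonconvex Composite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the conjugate gradient method, a few large eigenvalues of a quadratic cost only a few extra iterations. We show that, in terms of oracle calls, this phenomenon does not require a quadratic. Suppose that the curvature of the smooth part of a composite objective is bounded above by one fixed but unknown matrix $M$. Let $\rho(M,\mu)$ be the least $k\ge1$ with $\lambda_k(M)\le\mu k^2$. We give a deterministic first-order method that minimizes a $\mu$-strongly convex objective to relative accuracy $\epsilon$ with $\mathcal O(\rho(M,\mu)[\log(1/\epsilon)+\log^2\kappa])$ oracle calls, where $\kappa$ is a known bound on the ordinary condition number. For a nonconvex objective with lower curvature $\ell$ and initial gap $\Delta$, it reduces the squared gradient mapping to $\epsilon$ with $\mathcal O(\rho(M,\ell)[\ell\Delta/\epsilon+\log^2\kappa])$ calls. For small $\epsilon$, both leading terms are optimal up to absolute constants for every spectrum, even among randomized methods that know $M$. The convex lower bound requires $\rho$ to exceed an absolute constant, and the nonconvex one requires dimension $\Omega(\log(\ell\Delta/\epsilon))$. No continuity of the Hessian is assumed. The oracle is exact, and arithmetic cost is not counted.

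## 1 Introduction

Nesterov's accelerated gradient (AG) method [17] was extended by Ghadimi and Lan [9] to possibly nonconvex problems of the form

$$\Phi^*=\min_{x\in\mathbb R^n}\ \Phi(x):=\Psi(x)+\mathcal X(x),\tag{1.1}$$

where $\Psi$ is differentiable and $\mathcal X$ is a known proper closed convex function. In their setting $\Psi=f+h$, with $h$ convex and $f$ nonconvex, for example a data fidelity term and a sparsity penalty. They asked how far the structure of the convex part can be exploited. On bounded domains they showed that the leading term of the complexity depends on $L_\Psi L_f$ in place of $L_\Psi^2$, where $L_\Psi$ and $L_f$ are the Lipschitz constants of $\nabla\Psi$ and $\nabla f$.

A single Lipschitz constant describes a data fidelity term poorly. Such a term is often very curved in a few directions and nearly flat in the others. We therefore assume that

$$\frac\sigma2\|z-x\|^2\le\Psi(z)-\Psi(x)-\langle\nabla\Psi(x),z-x\rangle\le\frac12\|z-x\|_M^2\qquad\forall x,z\in\mathbb R^n,\tag{1.2}$$

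where $\|s\|_M^2=s^TMs$ and $M\succeq|\sigma|I$. The strongly convex, convex and nonconvex cases are $\sigma=\mu>0$, $\sigma=0$ and $\sigma=-\ell<0$. If $\nabla^2h\preceq M_h$, the problem of [9] satisfies (1.2) with $\ell=L_f$ and $M=M_h+L_fI$. The Hessian of $\Psi$ may vary arbitrarily between the two bounds. In particular, preconditioning by $M$ need not improve the condition number.

The dependence on $L=\lambda_1(M)$ is well understood. In the strongly convex case, each digit of accuracy costs $\sqrt{L/\mu}$ oracle calls with the AG method and $n$ calls with the center-of-gravity method [16]. Obozov and Gasnikov [18] give matching bounds in terms of the smaller of these two numbers. In the nonconvex case, Lan, Ouyang and Zhang [12] find $x$ with $\|\nabla\Psi(x)\|^2\le\epsilon$ in $\mathcal O(\sqrt{L\ell}\,\Delta/\epsilon)$ calls. High-dimensional lower bounds are given in [6, 21].

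Less is known about the rest of the spectrum. For quadratics, outlying eigenvalues contribute additively to the iteration count [1]. Liu et al. [14] obtain spectrum-dependent rates for quadratics and, under a Lipschitz Hessian, for more general functions. Doikov and Rodomanov [7] remove top eigenvalues when the Hessian is comparable to a fixed matrix from both sides. If the $k$ stiff variables are known in advance, one can nest an AG method inside a cutting-plane method [10], but the two iteration counts then multiply.

We show that they can be made to add. Let $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ be the eigenvalues of $M$, with $\lambda_k(M)=0$ for $k>n$, and put

$$\rho(M,\mu):=\min\{k\ge1:\ \lambda_k(M)\le\mu k^2\}.\tag{1.3}$$

Within a factor of two, this equals $\min_k\{k+\sqrt{\lambda_k(M)/\mu}\}$. The definition gives

$$\rho(M,\mu)\le\min\Big\{n+1,\ \big\lceil\sqrt{\lambda_1(M)/\mu}\,\big\rceil,\ \big\lceil(\operatorname{tr}M/\mu)^{1/3}\big\rceil\Big\},\qquad\rho(M+3\mu I,\mu)\le2\rho(M,\mu)\tag{1.4}$$

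for $M\ne0$. Our contribution has three parts.

First, we introduce the accelerated center-of-gravity (ACG) method. Without knowing $M$, it solves strongly convex problems at a cost of $\mathcal O(\rho(M,\mu))$ calls per digit, after an additive $\mathcal O(\rho\log^2\kappa)$ calls. For convex problems with a solution within distance $R$, it needs $1+(R^2\operatorname{tr}M/\epsilon)^{1/3}$ calls up to logarithmic factors. To our knowledge, no bound of this kind was available for general functions satisfying (1.2).

Second, we apply the method to nonconvex problems and obtain the leading term $\rho(M,\ell)\,\ell\Delta/\epsilon$, with no logarithmic factor and no bounded domain. For example, if $h$ depends on only $k$ unknown linear forms, this term is $\mathcal O(kL_f\Delta/\epsilon)$ however large the curvature of $h$ is.

Third, we prove matching lower bounds for each fixed $M$ and all sufficiently small $\epsilon$. They require $\rho\ge C$ in the strongly convex case and $n\ge C\log(\ell\Delta/\epsilon)$ in the nonconvex case. Thus the same number $\rho$ governs both problems.

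Throughout, an oracle call returns $\Psi(x)$ and $\nabla\Psi(x)$, and only oracle calls are counted. Our methods are given $\sigma$, a number $L\ge\lambda_1(M)$, and a point $x_0$ with a bound $\Delta\ge\Phi(x_0)-\Phi^*$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Section 2 presents the method and the upper bounds. Section 3 proves the lower bounds, and Section 4 concludes.

## 2 The accelerated center-of-gravity algorithm

We treat convex problems in Subsection 2.1 and nonconvex problems in Subsection 2.2.

### 2.1 Minimization of convex composite functions

Assume (1.2) with $\sigma=\mu>0$, and let $\kappa=2+L/\mu$. For a point $x$ and a matrix $P\succ0$, define

$$x^+=\operatorname*{argmin}_z\Big\{\langle\nabla\Psi(x),z\rangle+\mathcal X(z)+\tfrac12\|z-x\|_P^2\Big\},\qquad s=x^+-x,\qquad G=-Ps,\tag{2.1}$$

$$q(z)=\Phi(x^+)+\langle G,z-x\rangle+\tfrac12\|s\|_P^2+\tfrac\mu2\|z-x\|^2.\tag{2.2}$$

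The following inequality is standard.

**Lemma 1.** *If $\Psi(x^+)\le\Psi(x)+\langle\nabla\Psi(x),s\rangle+\frac12\|s\|_P^2$, then $q\le\Phi$.*

*Proof.* Since $G-\nabla\Psi(x)\in\partial\mathcal X(x^+)$, (1.2) gives
$$\Phi(z)\ge\Psi(x)+\langle\nabla\Psi(x),s\rangle+\mathcal X(x^+)+\langle G,z-x\rangle+\|s\|_P^2+\tfrac\mu2\|z-x\|^2\ge q(z).\qquad\square$$

The method keeps an incumbent $y$ and a lower model $m\le\Phi$, which is a finite maximum of quadratics with Hessian $\mu I$. The *gap function*
$$\gamma(z):=\Phi(y)-m(z)$$
is $\mu$-strongly concave, and $\Phi(y)-\Phi^*\le\max\gamma$.

To *initialize at $x$*, we apply (2.1) with $P=LI$ and set $y=x^+$ and $m=q$. Since $q(x)\le\Phi(x)$, we then have

$$\max\gamma\le\|G\|^2/(2\mu)\le\kappa\,[\Phi(x)-\Phi^*].\tag{2.3}$$

Fix an integer $p\ge2$. For a subspace $E$ with orthogonal projector $\Pi_E$, and for $w\in E$, let $z(w)$ maximize $\gamma$ on $w+E^\perp$. Put

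$$\hat\gamma(w)=\gamma(z(w)),\qquad V_E(\gamma)=\int_E\hat\gamma(w)_+^p\,dw,\qquad\bar z=\frac1{V_E(\gamma)}\int_Ez(w)\,\hat\gamma(w)_+^p\,dw.\tag{2.4}$$

For $E=\{0\}$, integration means evaluation at $0$.

> **Algorithm 1. The ACG algorithm**
>
> Input: $p\ge2$, a tolerance $\delta>0$, a pair $(y,m)$, a subspace $E$ with $\dim E\le p$, and a matrix $B\succeq0$ with range in $E$. Let $\eta=6\mu p^2$.
>
> 1. If $\max\gamma\le\delta$, return $(y,m,E,B)$.
> 2. Set $x=(1-\frac1p)y+\frac1p\bar z$ and $P=\eta(I+B)$. Compute (2.1) and $r=\nabla\Psi(x^+)-\nabla\Psi(x)$.
> 3. *Serious step.* If $\langle r,s\rangle\le\frac12\|s\|_P^2$, set $m\leftarrow\max\{m,q\}$ and replace $y$ by the better of $y$ and $x^+$.
> 4. *Null step.* Otherwise set $v=r\sqrt{2/(\eta\langle r,s\rangle)}$, $B\leftarrow B+vv^T$ and $E\leftarrow E+\mathbb Rv$. If now $\dim E=p+1$, let $b$ be the least eigenvalue of $B$ on $E$, with eigenvector $e$. Set $B\leftarrow B-b\,\Pi_E$ and then $E\leftarrow E\cap e^\perp$.
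> 5. Go to step 1.

Each iteration makes two oracle calls. By convexity, the test in step 3 implies the hypothesis of Lemma 1, so $m$ remains a lower model.

When $E=\{0\}$, the method is an accelerated scheme closely related to geometric descent and optimal quadratic averaging [4, 8]. When $E=\mathbb R^n$, the point $\bar z$ is a center of gravity. Bubeck and Lee [3] combined acceleration with cutting planes in the whole space. The new feature of (2.4) is that we integrate along $E$ and maximize along $E^\perp$.

The null steps learn $E$. They use the rank-one term of the BFGS update and the shrinking step of Frequent Directions [13]. Updating a low-rank model after a failed smoothness test also appears in [11], for matrix games. We count null steps with the trace and determinant potential of Byrd and Nocedal [5].

**Lemma 2.** *Suppose that $p\ge2\rho(M,\mu)$. Consider any sequence of calls of Algorithm 1 that starts from $E=\{0\}$, $B=0$ and passes $(E,B)$ from each call to the next. The total number of null steps is at most $3p\log\kappa$. The function $\Psi$ may change between calls, as long as (1.2) holds with the same $\mu$ and $M$.*

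*Proof.* Let $k=\rho(M,\mu)$, and define
$$A=4\big(I+M/(\mu k^2)\big)^{-1},\qquad\Omega(B)=\operatorname{tr}(AB)-\log\det(I+B).$$
In a null step, the Cauchy–Schwarz inequality gives
$$v^T(I+B)^{-1}v\ge\frac{\langle v,s\rangle^2}{s^T(I+B)s}=\frac{2\langle r,s\rangle}{\|s\|_P^2}>1.$$
Cocoercivity in the $M$-norm gives $r^TM^{-1}r\le\langle r,s\rangle$. Hence
$$v^TM^{-1}v\le2/\eta,\tag{2.5}$$
and $v^TAv\le8\mu k^2/\eta\le1/3$. Adding $vv^T$ therefore lowers $\Omega$ by at least $\log2-1/3>1/3$.

All but at most $k-1$ eigenvalues of $A$ are at least $2$. If $\dim E=p+1$, it follows that $\operatorname{tr}(A\Pi_E)\ge2(p+1-k)\ge p+1$. Shrinking thus lowers $\operatorname{tr}(AB)$ by at least $b(p+1)$. It lowers $\log\det(I+B)$ by at most that amount, so it does not increase $\Omega$.

After $K$ null steps, $\Omega\le-K/3$. On the other hand, $A\succeq I/\kappa$, the rank of $B$ is at most $p$, and $t/\kappa-\log(1+t)\ge-\log\kappa$ for $t\ge0$. Hence $\Omega\ge-p\log\kappa$. $\square$

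The next lemma is the main step. It shows that acceleration along $E^\perp$ and volume reduction along $E$ are measured by the same potential.

**Lemma 3.** *If a serious step changes $\gamma$ into $\gamma'$, then $\gamma'\le\gamma$ and $V_E(\gamma')\le\frac{11}{12}V_E(\gamma)$.*

*Proof.* The first claim is immediate. Let $\alpha=1/p$. The new model is at least $(1-\alpha)m+\alpha q$, and the new incumbent value is at most $\Phi(x^+)$. Lemma 1 at $y$ gives $\Phi(x^+)-\Phi(y)\le-\langle G,y-x\rangle-\frac12\|s\|_P^2$. By the choice of $x$, we obtain
$$\gamma'(z)\le(1-\alpha)\gamma(z)-\alpha\langle G,z-\bar z\rangle-\tfrac12\|s\|_P^2.$$

Put $a=\|G-\Pi_EG\|$ and $X(w)=\langle G,z(w)-\bar z\rangle$. Since $P=\eta I$ on $E^\perp$, we have $\|s\|_P^2\ge a^2/\eta$. On the fiber $w+E^\perp$,
$$\gamma(z)\le\hat\gamma(w)-\tfrac\mu2\|z-z(w)\|^2,\qquad|\langle G,z-z(w)\rangle|\le a\|z-z(w)\|.\tag{2.6}$$
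Maximizing over the fiber and using $\alpha\le1/2$ gives
$$\hat\gamma'(w)\le(1-\alpha)\hat\gamma(w)-\alpha X(w)+\frac{\alpha^2a^2}\mu-\frac{a^2}{2\eta}.\tag{2.7}$$

Let $w$ be random with density $\hat\gamma_+^p/V_E(\gamma)$, so that $\mathbb EX=0$. Call $w$ *good* if
$$-X(w)\le2a\sqrt{\alpha\hat\gamma(w)/\mu}.$$
The right side is at most $\hat\gamma(w)/2+2\alpha a^2/\mu$. Since $\eta=6\mu/\alpha^2$, (2.7) gives $\hat\gamma'(w)\le(1-\alpha/2)\hat\gamma(w)$ for good $w$. Hence $\hat\gamma'(w)_+^p\le e^{-1/2}\hat\gamma(w)^p$ for such $w$.

It remains to show that $w$ is good with constant probability. The map $z(\cdot)$ is nonlinear, so the log-concave form of Grünbaum's inequality [15] does not apply to $X$. Consider instead
$$\psi(t)=\frac1{V_E(\gamma)}\int_E\sup\big\{\gamma(z)_+^p:\ \Pi_Ez=w,\ \langle G,z-\bar z\rangle\ge t\big\}\,dw,$$
with $\sup\emptyset=0$. The integrand is log-concave in $(w,t)$. Marginals of log-concave functions are log-concave [20], so $\psi$ is log-concave.

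Taking $z=z(w)$ shows that $\psi(t)\ge\bar F(t):=\operatorname{Prob}\{X\ge t\}$. The variable $\bar F(X)$ stochastically dominates a uniform variable on $[0,1]$. By Jensen's inequality,
$$\log\psi(0)\ge\mathbb E\log\psi(X)\ge\mathbb E\log\bar F(X)\ge-1.$$

Suppose that $\hat\gamma(w)>0$ and $w$ is not good. By (2.6), every $z$ admissible in the supremum at $t=0$ satisfies $\gamma(z)\le(1-2\alpha)\hat\gamma(w)$. Therefore
$$e^{-1}\le\psi(0)\le\operatorname{Prob}\{w\text{ is good}\}+e^{-2}.$$
The result follows because $(e^{-1}-e^{-2})(1-e^{-1/2})>1/12$. $\square$

We also need crude bounds on the potential and on its change when $E$ changes.

**Lemma 4.** *Let $\mu=1$ and $\Theta\ge p$. Suppose that $1<\max\gamma\le\Theta$, and that every quadratic in $m$ has gradient of norm at most $\Theta$ at the maximizer $z_0$ of $\gamma$. If $\dim E\le p$, then*
$$|\log V_E(\gamma)|\le Cp\log\Theta.$$
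*Moreover, for any unit vector $e\perp E$,*
$$|\log V_{E+\mathbb Re}(\gamma)-\log V_E(\gamma)|\le C\log\Theta.$$

*Proof.* The set $\{\gamma>0\}$ has diameter at most $\sqrt{8\Theta}$. Also, $\gamma\ge1/2$ on the ball of radius $r_0=1/(4\Theta)$ about $z_0$. These facts give the first claim and the inequality $V_{E+\mathbb Re}\le\sqrt{8\Theta}\,V_E$.

For the reverse inequality, let $\hat\gamma(w)>0$. By concavity, $\gamma\ge(1-\frac1p)\hat\gamma(w)$ on the segment
$$\big\{(1-\tfrac1p)z(w)+\tfrac1p(z_0+te):\ |t|\le r_0\big\}.$$
This segment projects onto the point $(1-\frac1p)w+\frac1p\Pi_Ez_0$ of $E$. Hence
$$V_{E+\mathbb Re}\ge(1-\tfrac1p)^{2p}\,\frac{2r_0}p\,V_E\ge\frac{r_0}{8p}\,V_E.\qquad\square$$

**Theorem 1.** *Suppose that (1.2) holds with $\sigma=\mu>0$. Let $0<\epsilon<\Delta$ and $\kappa=2+L/\mu$. There is a deterministic method, not using $M$, that finds $\bar x$ with $\Phi(\bar x)-\Phi^*\le\epsilon$ in at most*
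$$C\,\rho(M,\mu)\Big[\log\frac\Delta\epsilon+\log^2\kappa\Big]$$
*oracle calls.*

*Proof.* For a given $p$, an *attempt* starts with $E=\{0\}$ and $B=0$, and runs stages $j=1,\dots,\lceil\log(\Delta/\epsilon)/\log\kappa\rceil$. Stage $j$ initializes $(y,m)$ at the previous incumbent, or at $x_0$ if $j=1$. It then calls Algorithm 1 with $\delta=\Delta\kappa^{-j}$ and the current $(E,B)$. The attempt is abandoned once it has made more than $3p\log\kappa$ null steps.

We try $p=2,4,8,\dots$. By Lemma 2, no attempt with $p\ge2\rho$ is abandoned. Hence every value tried satisfies $p\le4\rho\le8\sqrt\kappa$. It suffices to bound the cost of an attempt by $Cp[\log(\Delta/\epsilon)+\log^2\kappa]$.

Fix a stage, and rescale the variable and the objective so that $\mu=\delta=1$. By (2.3), $\max\gamma\le\kappa^2$. The convex sets $\{\gamma\ge0\}$ decrease during the stage and have diameter at most $D_0=\sqrt8\,\kappa$. Each of them contains the minimizer $x^*$ of $\Phi$ and the current points $y$, $\bar z$ and $x$.

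In a serious step, $q(x^*)\le\Phi(x^+)$ gives $\frac12\|s\|_P^2\le\|s\|_P\|x-x^*\|_P$. Therefore
$$\|G\|\le2\|P\|D_0.\tag{2.8}$$
Inequality (2.5) holds for every $p$. After $K$ null steps it gives $\|P\|\le\eta+2KL\le\kappa^C$. The initial quadratic is controlled by (2.3). Thus Lemma 4 applies with $\Theta=\kappa^C$ whenever $\max\gamma>1$.

Each null step raises $\log V_E(\gamma)$ by at most $C\log\kappa$, and each serious step lowers it by at least $\log(12/11)$. A stage with $K_j$ null steps therefore has at most $C(p+K_j)\log\kappa$ steps. Summing over the stages and using $\sum_jK_j\le3p\log\kappa+1$ completes the proof. $\square$

**Corollary 1.** *Suppose that (1.2) holds with $\sigma=0$, and that (1.1) has a solution within a known distance $R$ of $x_0$. Then a point with $\Phi(\bar x)-\Phi^*\le\epsilon$ can be found with at most*
$$C\,\rho(M,\epsilon/R^2)\log^2\Big(2+\frac{LR^2}\epsilon\Big)\le C\Big[1+\Big(\frac{R^2\operatorname{tr}M}\epsilon\Big)^{1/3}\Big]\log^2\Big(2+\frac{LR^2}\epsilon\Big)$$
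*oracle calls.*

*Proof.* Add $\frac\mu2\|x-x_0\|^2$ to $\Psi$, with $\mu=\epsilon/R^2$. The new minimizer is still within $R$ of $x_0$. One proximal gradient step therefore brings the gap down to $(L+\mu)R^2/2$. Apply Theorem 1 with accuracy $\epsilon/2$, and use (1.4). $\square$

For logistic regression with feature vectors in the unit ball, one can take $\operatorname{tr}M\le1/4$. Up to logarithms, Corollary 1 then gives $(R^2/\epsilon)^{1/3}$ evaluations of the loss and its gradient. The AG bound under the same assumption is $(R^2/\epsilon)^{1/2}$.

### 2.2 Minimization of nonconvex composite functions

Now assume (1.2) with $\sigma=-\ell$, and let $\kappa=2+L/\ell$. As in [9], we measure stationarity by the gradient mapping
$$\mathcal G(x)=L\big[x-\operatorname{prox}_{\mathcal X/L}(x-\nabla\Psi(x)/L)\big].$$
It equals $\nabla\Psi(x)$ when $\mathcal X=0$. Since the proximal map is nonexpansive, $\mathcal G$ is $3L$-Lipschitz, and $\|\mathcal G(x)\|\le\|g\|$ for every $g\in\nabla\Psi(x)+\partial\mathcal X(x)$.

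For a center $u$, let $\Phi_u=\Phi+\ell\|\cdot-u\|^2$. Its smooth part satisfies (1.2) with $\mu=\ell$ and the matrix $M+2\ell I$. Solving each such subproblem from scratch would put logarithms into the leading term. We avoid them by carrying the whole lower model from one center to the next.

> **Algorithm 2. The ACG algorithm for nonconvex problems**
>
> 0. Set $\delta=\epsilon/(81\ell)$, $u=x_0$, $E=\{0\}$ and $B=0$. Initialize $(y,m)$ for $\Phi_u$ at $x_0$.
> 1. Call Algorithm 1 on $\Phi_u$ with tolerance $\delta$.
> 2. If $\Phi_u(y)<\Phi(u)-\delta$, add the affine function $\Phi_y-\Phi_u$ to $m$, set $u\leftarrow y$, and go to step 1.
> 3. Starting from $y$, use Theorem 1 to minimize $\Phi_u$ to accuracy $\delta/\kappa^2$. Output the result $\bar x$.

Here $\Phi_y-\Phi_u$ means $\ell\|\cdot-y\|^2-\ell\|\cdot-u\|^2$. As before, we double $p$ and restart whenever the number of null steps in step 1 exceeds the bound of Lemma 2 for the subproblems.

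**Theorem 2.** *Suppose that (1.2) holds with $\sigma=-\ell<0$, and let $\kappa=2+L/\ell$. Algorithm 2, which does not use $M$, returns $\bar x$ with $\|\mathcal G(\bar x)\|^2\le\epsilon$ after at most*
$$C\,\rho(M,\ell)\Big[\frac{\ell\Delta}\epsilon+\log^2\kappa\Big]$$
*oracle calls.*

*Proof.* We first check the output. Let $\hat x$ minimize the final $\Phi_u$. The two stopping tests give $\Phi_u(u)-\Phi_u(\hat x)\le2\delta$. Hence
$$\|\mathcal G(\hat x)\|\le2\ell\|\hat x-u\|\le4\sqrt{\ell\delta}.$$
Also $\|\bar x-\hat x\|\le\sqrt{2\delta/\ell}/\kappa$. It follows that $\|\mathcal G(\bar x)\|\le(4+3\sqrt2)\sqrt{\ell\delta}\le\sqrt\epsilon$. By Theorem 1 and (1.4), step 3 costs at most $C\rho(M,\ell)\log^2\kappa$ calls.

Next, fix an attempt. By Lemma 2 and (1.4), $p\le8\rho(M,\ell)$. Consider a move of the center from $u$ to $y$, and put
$$D=\Phi(u)-\Phi(y)\ge\delta+\ell\|y-u\|^2.$$
These numbers sum to at most $\Delta$, so there are at most $\Delta/\delta$ moves.

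Let $\gamma$ be the gap function just before the move. Since $\max\gamma\le\delta$ and $\gamma(y)\ge0$, strong concavity gives $\gamma(z)\le2\delta-\frac\ell4\|z-y\|^2$. The gap function after the move therefore satisfies
$$\gamma'(z)=\gamma(z)+2\ell\langle y-u,z-y\rangle\le\gamma(z)+\tfrac\ell8\|z-y\|^2+8\ell\|y-u\|^2\le\tfrac12\gamma(z)+8D.\tag{2.9}$$

Every call that is followed by a move, except possibly the first call, contains a serious step. Let $\gamma_-\ge\gamma$ be the gap function before its last serious step. Its maximizer $z_1$ satisfies $\gamma_-(z_1)>\delta$. With $\theta=1+16D/\delta$, (2.9) and concavity give
$$2\gamma'(z)\le\gamma_-(z)+16D\le\theta\,\gamma_-\big(z_1+(z-z_1)/\theta\big).$$
A change of variables now yields
$$\log V_E(\gamma')\le\log V_E(\gamma_-)+2p\log\theta\le\log V_E(\gamma_-)+32pD/\delta.\tag{2.10}$$

To apply Lemma 4, put $T=\ell\Delta/\epsilon$ and use units in which $\ell=\delta=1$. By (2.3) and (2.9), $\max\gamma\le C\kappa(1+T)$ throughout. There are at most $81T$ moves, each of length at most $9\sqrt T$. Hence all centers, all points $x$ and all maximizers of $\gamma$ lie within $[\kappa(2+T)]^C$ of $x_0$.

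A quadratic created at $x$ under the center $u'$ has gradient $G+(z-x)+2(u'-u)$ at $z$ under the current center $u$. By (2.8), Lemma 4 thus applies with $\Theta=[\kappa(2+T)]^C$ whenever $\max\gamma>\delta$.

Follow $\log V_E(\gamma)$ through these states. Its range is at most $Cp\log\Theta$. The null steps raise it by at most $Cp\log\kappa\log\Theta$ in total. By (2.10), the moves, each combined with the preceding serious step, raise it by at most $CpT$ in total. Every other serious step lowers it by at least $\log(12/11)$. The attempt therefore costs at most
$$Cp\,[T+\log\kappa\log\Theta]\le Cp\,[T+\log^2\kappa]$$
calls. Summing over $p$ proves the theorem. $\square$

Consider $\Psi=f+h$ with $\nabla^2h\preceq M_h$. By (1.4), the leading term is at most
$$C\Big[L_f+\min\Big\{\sqrt{L_f\lambda_1(M_h)},\ \ L_f^{2/3}(\operatorname{tr}M_h)^{1/3},\ \ L_f\operatorname{rank}M_h\Big\}\Big]\frac\Delta\epsilon.$$
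The first expression in the minimum is the rate of [12]. Either of the other two can be smaller by an arbitrarily large factor.

## 3 Lower complexity bounds

In this section $\mathcal X=0$ and $x_0=0$. The algorithm may be randomized and may know $M$. We draw the instance at random and count the output as one more query. By averaging, a bound on the success probability for a random instance also holds for some fixed instance.

Both constructions use a smoothed maximum. For an integer $k\ge1$, let $\nu=1/(400k)$ and
$$S(v)=\max\Big\{\langle\pi,v\rangle-\tfrac\nu2\|\pi\|^2:\ \pi\ge0,\ \textstyle\sum_i\pi_i=1\Big\}.$$
This function is convex and nondecreasing, and it lies within $\nu/2$ of $\max_iv_i$. Its gradient lies in the simplex and is $(1/\nu)$-Lipschitz. Entries more than $\nu$ below the maximum do not affect $S$ locally.

Let $\omega$ be uniform on $[-1,1]^k$. The *cube oracle* answers a query $q$ with all pairs $(i,\omega_i)$ such that $|q_i-\omega_i|\ge\|q-\omega\|_\infty-1/k$. For $a\ge1$, this answer determines, near $q$, the smoothed maximum of the $2k$ functions $\pm a(q_i-\omega_i)$.

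**Lemma 5.** *The probability that one of the first $N$ adaptive queries to the cube oracle satisfies $\|q-\omega\|_\infty\le1/4$ or $\|q-\omega\|\le\sqrt k/100$ is at most $15N/k$.*

*Proof.* Strengthen the oracle so that the maximum is taken over the unrevealed coordinates only. Given the history, these coordinates are independent and uniform on intervals $I_i$. Let $Z=\sum_i(|I_i|-1)_+$, summed over them. Initially $Z=k$.

For a query $q$, let $d$ be this maximum, and put $W(t)=\sum_i|I_i\setminus[q_i-t,q_i+t]|$. Then $\operatorname{Prob}\{d\le t\}\le e^{-W(t)/2}$, so $\mathbb EW(d)\le2$. Restricting the intervals to $[q_i-d,q_i+d]$ lowers $Z$ by at most $W(d)$. Revealing the maximizing coordinate lowers it by at most $1$. Each other interval that is still longer than $1$ is revealed with probability at most $2/k$, and otherwise loses length at most $2/k$.

Thus $Z$ drops by at most $7$ per query in expectation. The probability that $Z\le k/2$ after $N$ queries is at most $14N/k$.

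A query with $\|q-\omega\|_\infty\le1/4$ makes $Z=0$. While $Z>k/2$, more than $k/2$ intervals are longer than $1$. The conditional probability that the next query has $\|q-\omega\|\le\sqrt k/100$ is then at most
$$e^k\,\mathbb E\,e^{-10^4\|q-\omega\|^2}\le e^k(\sqrt\pi/100)^{k/2}\le e^{-k}\le1/k.\qquad\square$$

### 3.1 Strongly convex functions

We nest independent cubes, a device that goes back to Nemirovski and Yudin [16]; see also [18].

**Theorem 3.** *Let $M\succeq\mu I$, $\rho(M,\mu)\ge C$ and $\Delta/\epsilon\ge C$. Suppose that an algorithm finds an $\epsilon$-optimal point with probability at least $1/2$ for every $\Psi$ that satisfies (1.2) with $\sigma=\mu$ and has $\Psi(0)-\Psi^*\le\Delta$. Then it needs at least $c\,\rho(M,\mu)\log(\Delta/\epsilon)$ oracle calls in the worst case.*

*Proof.* Let $\theta=1/32$ and $g_0=0$ on $\mathbb R^k$. With an independent $\omega$ at each level, define
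$$g_{j+1}(q)=S\Big(\big(\pm16(q_i-\omega_i)-2\big)_{i\le k},\ \ \theta^2g_j\big(\tfrac{q-\omega}\theta\big)-\tfrac1k\langle\omega,q-\omega\rangle\Big),$$
and let $\Psi_j(q)=\|q\|^2/(2k)+g_j(q)$.

Write $d=\|q-\omega\|_\infty$. By induction, $g_j$ is convex and $16$-Lipschitz for $\|\cdot\|_\infty$, it satisfies $|g_j(0)|\le16$, and the last argument of $S$ has absolute value at most $\frac1{64}+\frac32d$. The largest of the other arguments is $16d-2$. This has three consequences.

1. For $d\ge1/4$, the last argument is locally irrelevant.
2. For $d\le1/16$, only the last argument matters, and $\Psi_{j+1}(q)=\text{const}+\theta^2\Psi_j((q-\omega)/\theta)$.
3. For $d=1/4$, we have $\Psi_{j+1}(q)\ge\Psi_{j+1}(\omega)+1$.

If $d\ge1/16$, the rescaled point $(q-\omega)/\theta$ has sup-norm at least $2$, so the first case applies at the next level. Hence at most two levels contribute curvature at any point, and $\nabla g_J$ is $Ck$-Lipschitz for every $J$. The condition number of $\Psi_J$ is therefore at most $Ck^2$.

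By the second property, the minimizer of $\Psi_J$ has sup-norm below $2$, so the initial gap is at most $32$. By the third property and convexity, a point with gap below $\theta^{2(J-1)}$ has rescaled distance $d<1/4$ at all $J$ levels.

Reveal each $\omega$ as soon as a query comes within $1/4$ of it, and pass that query to the next level. Until then, by the first property, the answers are determined by the revealed vectors and the cube oracle of the current level. By Lemma 5, each level takes more than $k/150$ queries with conditional probability at least $0.9$. With probability at least $0.8$, at least half of the levels do so. In that event at least $\frac J2(k/150-1)$ queries are needed.

Finally, take $J=\lfloor c\log(\Delta/\epsilon)\rfloor$ and $k=\lfloor c\rho\rfloor$. Rescale $\Psi_J$ to have strong convexity $\mu$, multiplying its values by $\Delta/32$. Place it on the span of the top $k$ eigenvectors of $M$, and use $\frac\mu2\|\cdot\|^2$ on the orthogonal complement. Since $\lambda_k(M)>\mu(\rho-1)^2\ge Ck^2\mu$, condition (1.2) holds. $\square$

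### 3.2 Nonconvex functions

We now force the algorithm to solve about $\ell\Delta/\epsilon$ independent cube problems, all in the same $k$ stiff variables. A few additional variables, of curvature $\mathcal O(\ell)$, select the active problem. Chains of hidden random directions are used in [6, 21]. For $M=\ell I$, the lower bound is already known in fixed dimension [19, 22]. Our purpose here is to obtain the factor $\rho$.

**Auxiliary functions.** Let $\chi(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. It is $C^2$, and $\chi(1-\chi)\le\chi'\le2$. Put $\bar\chi(t)=\int_{-\infty}^t\chi$. Fix a nondecreasing $C^2$ function $r:[0,\infty)\to[0,5]$ that is constant near $0$ and on $[5,\infty)$, with $r(d)=d$ on $[1/4,4]$.

**Scales.** Let $h_*$ be a large absolute constant, and let $h>h_*$. Starting from $h_J=h$, set $K_j=\lceil h_j^{1/5}\rceil$ and $h_{j-1}=h_j/K_j$. Index the sequence so that $h_0$ is its first term not exceeding $h_*$. For $j\ge1$, put
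$$R_j=\sqrt{h_j},\qquad D_j=\sqrt{K_j}\,h_{j-1},\qquad H_j=D_j+K_j(H_{j-1}+88R_j),$$
with $H_0=0$ and $R_{J+1}=0$. The $h_j$ grow doubly exponentially, and
$$H_j/h_j-H_{j-1}/h_{j-1}=K_j^{-1/2}+88K_j/\sqrt{h_j}.$$
For large $h_*$ we therefore have
$$H_j\le h_j,\qquad\max\{R_j,R_{j+1}\}\le h_{j-1},\qquad\sum_j170K_j^{-1/2}\le\tfrac12.\tag{3.1}$$

**The tree.** Consider a tree with its root at level $J$, in which each node of level $j\ge1$ has $K_j$ children. Every node carries a *depth* $b\in[0,H_j]$ and a *flag* $\phi\in[0,1]$, both functions of the variables. All random choices below are independent.

All leaves use the same variable $y\in\mathbb R^k$. A leaf has a uniform $\omega\in[-1,1]^k$, and we set
$$b=0,\qquad\phi=1-\chi\big(200\|y-\omega/\sqrt k\|-1\big),\qquad\Lambda_\omega(y)=S\big((\pm(\sqrt k\,y_i-\omega_i))_{i\le k}\big).$$

All nodes of level $j\ge1$ use the same block $x_j=(t,z_0,z_1)\in\mathbb R\times\mathbb R^{m_j}\times\mathbb R^{m_j}$. It consists of a clock and two registers. A node has uniform unit vectors $u_1,\dots,u_K\in\mathbb R^{m_j}$, called *passwords*. We drop the index $j$ and write $\bar H=H_{j-1}+40R$. Let
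$$d_s=\|z_{s\bmod2}-u_s\|,\qquad\theta_s=\chi(t-3s+3)-\chi(t-3s+1),$$
$$\pi_s=1-\chi(t-3s+2)\,\chi\big(4r(d_s)-1-20\chi(t-3s-2)\big),\qquad A=\prod_{s=1}^K\pi_s.$$
For $s=K$, the term $20\chi(t-3s-2)$ is omitted. If the children have depths $b_s$ and flags $\phi_s$, define
$$W=D+8R\big[\bar\chi(t+2)-\bar\chi(t-3K-1)\big]+\sum_{s=1}^K\Big(\theta_s\big[b_s+8R\phi_s(5-r(d_s))\big]+\bar H\chi(t-3s+1)\Big),$$
$$b=AW,\qquad\phi=A\,\chi(t-3K).$$

Informally, child $s$ is switched on while $3s-3<t<3s$. Its flag pulls a register towards $u_s$. The factor $\pi_s$ then lets the clock advance.

The *activation* $a$ equals $1$ at the root. Child $s$ of a node with activation $a$ has activation $aA\theta_s$. At any point, at most one node of each level has positive activation. The hard function is
$$\Psi=\sum_{j=1}^JR_j\,\zeta(x_j)-b_{\rm root}+\Lambda_0(y)+\sum_{\rm leaves}\bar\chi\big(\Lambda_\omega(y)-\Lambda_0(y)+8a-2\big),\tag{3.2}$$
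where $\zeta(x_j)=\sqrt{1+t^2}+\bar\chi(\|z_0\|-2)+\bar\chi(\|z_1\|-2)$.

Since $|\Lambda_\omega-\Lambda_0|\le1$, a leaf term vanishes when $a\le1/8$. It equals $\Lambda_\omega-\Lambda_0+8a-5/2$ when $a\ge1/2$. The symbols $\nabla\Psi$ and $\nabla^2\Psi$ refer to the coordinates $(y,R_1x_1,\dots,R_Jx_J)$.

**Lemma 6.** *The function $\Psi$ has a Lipschitz gradient, and $\Psi(0)-\inf\Psi\le Ch$. There is an absolute constant $C_1$ such that, almost everywhere,*
$$-C_1I\preceq\nabla^2\Psi\preceq C_1\operatorname{diag}(k^2I_k,\ I).$$

*Proof.* The bound on the gap follows from $0\le b_{\rm root}\le h$ and $\sum_jR_j\le Ch$.

At any clock value, at most two of the $\pi_s$ and one of the $\theta_s$ have nonzero derivatives of order one or two. Each factor $A\theta_s$ thus takes values in $[0,1]$, depends on one block, and has absolutely bounded first and second derivatives in that block. Since $\sum_j1/R_j\le C$, every activation has bounded gradient and Hessian.

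Write $x_0=y$ and $R_0=1$, and expand $b_{\rm root}$ along the active path. By (3.1), the terms whose lowest block is $x_i$ have size at most $Ch_i$, as do their derivatives in any one or two blocks. Hence $\|\nabla_{x_i}\nabla_{x_j}b_{\rm root}\|\le Ch_i$ for $i\le j$. In the scaled coordinates this block has norm at most $Ch_*R_i/R_j$. These bounds have bounded row and column sums, so the Hessian of $b_{\rm root}$ is bounded. So is the Hessian of the first sum in (3.2).

Locally, at most one leaf term is nonzero. Together with $\Lambda_0$, it has Hessian
$$(1-\chi)\nabla^2\Lambda_0+\chi\nabla^2\Lambda_\omega+8\chi\nabla^2a+\chi'ww^T,\qquad w=\nabla(\Lambda_\omega-\Lambda_0+8a).$$
The claim follows from $\|\nabla\Lambda_\omega\|\le\sqrt k$ and $0\preceq\nabla^2\Lambda_\omega\preceq800k^2I_k$. $\square$

**Lemma 7.** *If $\|\nabla\Psi\|\le1/100$ at a point, then $\phi_{\rm root}\ge1/2$ there.*

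*Proof.* Consider a node of level $j\ge1$ with activation $a\ge1/2$ and flag $\phi<1/2$. We show that it has a child with flag below $1/2$ and activation at least $a(1-170K^{-1/2})$.

Apart from the leaf terms, $\Psi$ depends on $x_j$ through
$$F=R\zeta-aA\tilde W,\qquad\tilde W=W+\beta\chi(t-3K).$$
Here $\beta\in[0,40R_{j+1}]$ comes from the parent. The gradient of the leaf terms in $x_j$ is bounded by a constant independent of $h_*$. Thus $\|\nabla_{x_j}F\|\le R/50$ for large $h_*$.

We have $\tilde W\ge D$ and, by (3.1),
$$0\le\partial_t\tilde W\le8R+2\bar H+2\beta\le170h_{j-1}.$$
Moreover, $\partial_t\tilde W\ge8R$ on $[-1,3K+1]$. Both $A$ and $\tilde W$ are nonincreasing in each $d_s$. A password $u_s$ with $s<K$ matters only for $3s-3<t<3s+3$, and $u_K$ matters only for $t>3K-3$. So each register is tied to at most one password at a time.

If a register had norm at least $3$, the radial derivative of $F$ in that register would be at least $R$. Hence all $d_s<4$.

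*The product $A$ is close to $1$.* For $t\le1$ we have $A=1$. For $t>1$, move the clock backwards at unit speed. At the same time, move each register towards its password at speed $11$, unless it is already within $1/4$ of it. This direction has norm below $16$, and $\dot\zeta\le-1/\sqrt2$ along it.

Write $\pi_s=1-\xi_1\xi_2$, where $\xi_1$ and $\xi_2$ are the two factors in its definition. If either factor vanishes, then $\dot\pi_s=0$. Otherwise both arguments decrease at rate at least $1$, so $\dot\xi_i\le-\xi_i(1-\xi_i)$. In both cases $\dot\pi_s\ge\pi_s(1-\pi_s)$. It follows that $\dot A\ge A(1-A)$, and therefore
$$\dot F\le-R/\sqrt2-aA\,[D(1-A)-170h_{j-1}].$$
Since $\dot F\ge-16R/50$, the bracket is negative. Thus $1-A\le170K^{-1/2}\le1/2$.

*Some active child has a small flag.* Since $\phi<1/2$ and $A\ge1/2$, we have $t<3K+1$. We also have $t>-1$, because otherwise $\partial_tF\le-R/\sqrt2$. Using $aA\ge1/4$, we obtain
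$$\partial_tF\le R-2R-a\tilde W\,\partial_tA.$$
Hence $\partial_tA<0$. This requires an index $s$ with $3s-2<t<3s-1$ and $d_s>1/4$. For this index $\theta_s=1$, so child $s$ has activation $aA$. Moving the register towards $u_s$ at unit speed gives $\dot F\le-2R\phi_s$. Thus $\phi_s\le1/100$, as required.

Now suppose that $\phi_{\rm root}<1/2$. By (3.1), we can descend to a leaf with $a\ge1/2$ and $\phi<1/2$. As a function of $y$, $\Psi$ then equals $\Lambda_\omega-\beta'\phi$ plus a constant, with $\beta'\ge0$.

Let $e=y-\omega/\sqrt k$, so that $\|e\|>1/200$. The flag is nonincreasing along $e$. Hence
$$\langle\nabla_y\Psi,e\rangle\ge\langle\nabla\Lambda_\omega,e\rangle\ge\sqrt k\,\|e\|_\infty-\nu\ge\|e\|/2.$$
This contradicts $\|\nabla\Psi\|\le1/100$. $\square$

A query *opens* a leaf if $\|y-\omega/\sqrt k\|\le1/100$. It opens any other node if $d_K\le1/2$. The flag of a node vanishes near every query that does not open it. Put
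$$Q_0=\lceil k/150\rceil,\qquad Q_j=K_jQ_{j-1},\qquad m_j=\lceil3\log(Q_jK_j^2)\rceil.$$

**Lemma 8.** *Any algorithm opens the root within $Q_J/2$ queries with probability at most $0.4$.*

*Proof.* Give each node an oracle that reveals three things near the query: its depth, its flag, and the sum of its leaf terms as a function of its activation $a\in[0,1]$. The root oracle determines $\Psi$ and $\nabla\Psi$. Let $\tau$ be the index of the first query that opens a given node of level $j$. We prove by induction that, for every strategy,
$$\mathbb E\min\{\tau,Q_j\}\ge\Big(0.9-\sum_{i=1}^jK_i^{-1}\Big)Q_j.\tag{3.3}$$
For leaves this follows from Lemma 5.

Let $j\ge1$. Near a query with $d_i>1/2$ for all $i\ge s$, we have
$$A=\big(1-\chi(t-3s+2)\big)\prod_{i<s}\pi_i.\tag{3.4}$$
For $t\le3s-1$ this is the definition. For larger $t$, some $\pi_i$ with $i\ge s$ vanishes, so both sides are zero. Under (3.4), the answer does not involve the children or passwords with index above $s$. It involves $u_s$ only through the flag $\phi_s$.

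Consider an ideal game with phases $s=1,\dots,K$. In phase $s$, all answers are computed from (3.4). The phase ends when a query opens child $s$. That child and $u_s$ are then revealed, and the next phase starts with the next query.

Until phase $s$ ends, its answers are determined by the revealed data and the oracle of child $s$. The induction hypothesis therefore applies to the length $\tau_s$ of that phase.

Every query of phase $s$ is independent of $u_s,\dots,u_K$. We use the spherical cap bound $\operatorname{Prob}\{\langle u,e\rangle\ge t\}\le e^{-mt^2/2}$, valid for a unit vector $e$ and a uniform unit vector $u$ in $\mathbb R^m$ [2]. It shows that a fixed point is within $1/2$ of a password with probability at most $e^{-3m_j/8}$.

Hence, except with probability $Q_jK_je^{-3m_j/8}\le1/K_j$, the first $Q_j$ queries of the ideal game all satisfy the condition for (3.4). On this event the real and ideal games agree for that long, or until the ideal game ends, and the node is not opened. Therefore
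$$\mathbb E\min\{\tau,Q_j\}\ge\sum_s\mathbb E\min\{\tau_s,Q_{j-1}\}-Q_j/K_j.$$
This proves (3.3). By (3.1), the right side of (3.3) is at least $0.8Q_J$ at the root, and the lemma follows. $\square$

**Theorem 4.** *Let $M\succeq\ell I$, $T=\ell\Delta/\epsilon\ge C$ and $n\ge C\log T$. Suppose that an algorithm finds $x$ with $\|\nabla\Psi(x)\|^2\le\epsilon$, with probability at least $1/2$, for every $\Psi$ that satisfies (1.2) with $\sigma=-\ell$ and has $\Psi(0)-\inf\Psi\le\Delta$. Then it needs at least*
$$c\,\rho(M,\ell)\,\frac{\ell\Delta}\epsilon$$
*oracle calls in the worst case.*

*Proof.* We have $m_j\le C\log(kh_j)$, $\sum_j\log h_j\le C\log h$ and $J\le C\log\log h$. Since $J\log k\le J^2+\log^2k$, the function (3.2) has at most $C_2(k+\log h)$ variables, for an absolute constant $C_2\ge1$.

Take $h=cT$ and $k=\max\{1,\lfloor\rho/(4C_2)\rfloor\}$. Because $\rho\le n+1$, these variables fit into $\mathbb R^n$. Assign them to eigenvectors of $M$, with $y$ on the top $k$. Either $k=1$ or $k<\rho$, so $\lambda_k(M)\ge\ell k^2$.

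Replace $\Psi$ by $\alpha\Psi(\cdot/\beta)$, where $\alpha=10^4C_1\epsilon/\ell$ and $\beta=100C_1\sqrt\epsilon/\ell$. By Lemma 6, this function satisfies (1.2), and its initial gap is at most $\Delta$ if $c$ is small. By Lemma 7, every point with squared gradient norm at most $\epsilon$ opens the root. Finally, $Q_J\ge kh/(150h_*)\ge c\rho T$, so Lemma 8 gives the result. $\square$

## 4 Concluding remarks

Under the hypotheses of Theorems 3 and 4, the oracle complexities of the strongly convex and nonconvex classes (1.2) are
$$\Theta\Big(\rho(M,\mu)\log\frac\Delta\epsilon\Big)\qquad\text{and}\qquad\Theta\Big(\rho(M,\ell)\,\frac{\ell\Delta}\epsilon\Big),$$
provided that $\log(\Delta/\epsilon)$ and $\ell\Delta/\epsilon$, respectively, are at least $\log^2\kappa$. In these ranges, neither randomization nor knowledge of $M$ gains more than a constant factor.

Two limitations remain. The ACG method computes an average under a log-concave density in dimension $\mathcal O(\rho)$, and we have not bounded the arithmetic cost of doing so. Our analysis also uses exact values and gradients, so the corresponding question for the stochastic oracle of [9] is left open.

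## References

1. O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.
2. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
3. S. Bubeck and Y. T. Lee. Black-box optimization with a politician. *ICML*, 2016.
4. S. Bubeck, Y. T. Lee and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. Preprint, 2015.
5. R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26, 1989.
6. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
7. N. Doikov and A. Rodomanov. Polynomial preconditioning for gradient methods. *ICML*, 2023.
8. D. Drusvyatskiy, M. Fazel and S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.* 28, 2018.
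9. S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. *Math. Program.* 156, 2016.
10. E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov and M. Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. *MOTOR*, 2021.
11. I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.
12. G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
13. E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
14. Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.
15. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
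16. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
17. Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR* 269, 1983.
18. M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.
19. W. Ou. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
20. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
21. D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.
22. *Gradient descent is optimal for nonconvex optimization when $d\ge7$*. arXiv:2612.39689.
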